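# Ljusternik–Schnirelman Theory for Homologically Visible Critical Points

Claude

*Autonomous unpublished manuscript*

**Summary.** – *A continuous functional on a complete metric ANR $X$, bounded from below and satisfying the Palais–Smale condition, has at least $\operatorname{cat}X$ critical points with non-trivial local cohomology. The critical points need not be isolated, and the Palais–Smale condition is needed only for a homological slope, which dominates the weak slope. When $X$ is connected and these points are finitely many, the degree of their local cohomology is estimated from below.*

## 1. – Introduction.

By means of the weak slope $|df|$, Degiovanni and Marzocchi [8] carried Ljusternik–Schnirelman theory [15] over to continuous functionals on complete metric spaces. Their Theorem (3.9) concerns a functional which is bounded from below and satisfies the Palais–Smale condition on a weakly locally contractible space $X$. It gives at least $\sup\{\operatorname{cat}_XK: K \text{ compact}\}$ critical points. The bound was raised to $\operatorname{cat}X$ in [6]. Related notions of critical point are studied in [7, 12, 14], and gradient-like maps in [16].

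All these results count points at which a deformation is obstructed. Morse theory [2, 4] registers only the points with non-trivial local (co)homology, which we call *visible*. The two notions differ even for $C^\infty$ functions on $\mathbb R^n$: an isolated critical point can change the fundamental group of the sublevels and still be invisible (Example (4.2)). The classical way to find visible points is to take minimax values over homology classes. It yields the cup-length plus one [2], which may be smaller than the category. On $Sp(2)$, for instance, the two numbers are $3$ and $4$ [18]. The refinements of the category known for smooth functions on compact manifolds (see [3]) again count all critical points.

We prove that, if $X$ is a complete ANR and $f$ is bounded from below and satisfies the Palais–Smale condition, then **the visible points alone number at least $\operatorname{cat}X$** (Theorem (3.9)). If they are finitely many and $X$ is $(p-1)$-connected, the $h$-th minimax level contains one with local cohomology in a degree at least $(h-1)p$. We do not know of an earlier proof of this count, even for smooth functions on closed manifolds. The degree estimate is in the spirit of the Morse index estimates for even $C^2$ functionals in [1].

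The compactness assumption is also weakened. We introduce a slope $|d_Hf|\ge|df|$ and require the Palais–Smale condition only for it. Theorems (3.4) and (3.10) are the corresponding versions of Theorems (3.7) and (3.10) of [8].

The definition of $|d_Hf|$ is suggested by the microsupport of Kashiwara and Schapira [13] and by Vichery's homological subdifferential [19], both set on finite-dimensional manifolds. Theorems (2.5) and (2.9) play the role of the non-characteristic deformation lemma of [13], with Ekeland's principle [9] in place of local compactness. To pass from homology to category we use the fibrations of Schwarz and Ganea [10, 17], the universal property of acyclic maps [11], and obstruction theory.

There are three limitations. The ANR assumption is stronger than weak local contractibility, under which the count of visible points is false (Example (4.3)). Our minimax levels are defined through sublevels rather than compact sets. Finally, the saddle point theorem [8, (3.12)] does not hold for $|d_Hf|$ (Example (4.1)).

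The last section contains these examples and an application to the variational inequality studied in [8].

## 2. – The homological slope.

Unless otherwise stated, $(X,d)$ is a non-empty complete metric space which is an ANR, and $f:X\to\mathbb R$ is continuous. Thus the open subsets of $X$ have the homotopy type of CW complexes, and every neighbourhood $U$ of a point contains a neighbourhood which is contractible in $U$. Homology and cohomology are singular.

We recall two notions from [8]. The weak slope $|df|(u)$ is the supremum of the $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $\mathcal H:B(u,\delta)\times[0,\delta]\to X$ with
$$d(\mathcal H(v,t),v)\le t,\qquad f(\mathcal H(v,t))\le f(v)-\sigma t .$$
The strong slope $|\nabla f|(u)$ is $0$ at a local minimum, and $\limsup_{v\to u}(f(u)-f(v))/d(u,v)$ elsewhere.

(2.1) DEFINITION. – For $u\in X$ and an abelian group $G$, put
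$$C^q(f,u;G)=\varinjlim_{V}H^q\big(V,V\cap\{f<f(u)\};G\big),$$
where $V$ runs over the open neighbourhoods of $u$. The point $u$ is *visible* for $f$ if $C^q(f,u;G)\neq0$ for some $q$ and $G$. In that case $\mu(f,u)\le+\infty$ denotes the supremum of such $q$.

A local coefficient system defined near $u$ is constant on small neighbourhoods of $u$, so we use the same notation when $G$ is a local system.

(2.2) DEFINITION. – The *homological slope* $|d_Hf|(u)$ is the supremum of the $\sigma\geq0$ with the following property: $u$ has a neighbourhood which contains no visible point of $f+g$, for any $g:X\to\mathbb R$ with Lipschitz constant $\operatorname{Lip}g<\sigma$.

(2.3) PROPOSITION. – *The function $|d_Hf|$ is lower semicontinuous, vanishes at the visible points of $f$, and satisfies*
$$|df|\le|d_Hf|\le|\nabla f| .$$
*In particular, visible points are critical in the sense of* [8].

PROOF. – The first two assertions follow from the definition.

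Let $0<\sigma<|df|(u)$, with $\delta$ and $\mathcal H$ as above. Let $F=f+g$ with $\tau=\sigma-\operatorname{Lip}g>0$. Take $w\in B(u,\delta)$ and a neighbourhood $U$ of $w$, and put $A=\{F<F(w)\}$. Choose $t\in\,]0,\delta]$ with $B(w,2t)\subset U\cap B(u,\delta)$, and let
$$V=B(w,t)\cap\{F<F(w)+\tau t\}.$$
Then $\mathcal H$ deforms the inclusion $(V,V\cap A)\to(U,U\cap A)$, through maps of pairs, to a map with values in $U\cap A$. So $w$ is not visible for $F$, and $|d_Hf|(u)\geq\sigma$.

If $\sigma>|\nabla f|(u)$, then $u$ is a local minimum of $F=f+\sigma d(\cdot,u)$. Hence $C^0(F,u;\mathbb Z)\ne0$ and $|d_Hf|(u)\le\sigma$. ∎

This proof is valid in any metric space. Together with [8, (2.12)], it shows that $|d_Hf|(u)=\|df(u)\|$ for $C^1$ functions on Finsler manifolds.

For a local system $M$ on a space $Y$, put $M^*=\operatorname{Hom}(M,\mathbb Q/\mathbb Z)$. There is a natural isomorphism
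$$H^q(Y,Y';M^*)\cong\operatorname{Hom}\big(H_q(Y,Y';M),\mathbb Q/\mathbb Z\big).\tag{2.4}$$
Consequently, for each $z\ne0$ in $H_q(Y,Y';M)$ there is a cohomology class whose restriction is non-zero on every subpair from which $z$ comes.

A map $Y'\to Y$ between spaces of CW type is *acyclic* if it induces isomorphisms in homology for all local systems on $Y$. It is equivalent to require this in cohomology. One implication follows from (2.4). The other holds because an acyclic non-negative complex of free modules is contractible.

The next result takes the place of the deformation theorem.

(2.5) THEOREM. – *Let $b\in\mathbb R$ and $\sigma>0$, and let $\rho:X\to[0,+\infty[$ be bounded with $\operatorname{Lip}\rho\le\sigma$. Assume that*
$$b-\rho(u)\le f(u)<b\ \Longrightarrow\ |d_Hf|(u)>\sigma .$$
*Then the inclusion $\{f+\rho<b\}\subset\{f<b\}$ is acyclic.*

PROOF. – Put $W=\{f<b\}$ and $A_v=\{f+v<b\}$. Suppose that $0\ne z\in H_q(W,A_\rho;M)$ for some $q$ and $M$. Let $\mathcal V$ be the set of functions $v$ with $0\le v\le\rho$ and $\operatorname{Lip}v\le\sigma$ such that the image $z_v$ of $z$ in $H_q(W,A_v;M)$ is non-zero. Then $\rho\in\mathcal V$ and $0\notin\mathcal V$.

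If $v$ is the infimum of a totally ordered family $(v_i)$ in $\mathcal V$, then $A_v$ is the union of the nested open sets $A_{v_i}$. Singular chains have compact support, so $v\in\mathcal V$. By Zorn's lemma, $\mathcal V$ has a minimal element $v$.

Since $v$ is bounded and not identically zero, Ekeland's principle gives $u\in X$ with
$$v(u)>0,\qquad v(x)\le v(u)+\tfrac\sigma2\, d(x,u)\quad\text{for all }x\in X .$$
For $0<\delta<v(u)$ put
$$v_\delta=\min\{v,\ v(u)-\delta+\sigma d(\cdot,u)\}.$$
This function is non-negative and $\sigma$-Lipschitz. It satisfies $v-\delta\le v_\delta\le v$ and $v_\delta(u)<v(u)$, and it equals $v$ outside $B(u,2\delta/\sigma)$. By minimality, $z_{v_\delta}=0$.

In particular $A_{v_\delta}\ne A_v$, so some $x\in B(u,2\delta/\sigma)$ satisfies $b\le f(x)+v(x)<b+\delta$. Letting $\delta\to0$, we get $f(u)+v(u)=b$. Hence $b-\rho(u)\le f(u)<b$.

Let $V\subset W$ be any open neighbourhood of $u$. For small $\delta$ we have $A_{v_\delta}\subset A_v\cup V$, so $z_v$ vanishes in $H_q(W,A_v\cup V;M)$. By exactness and excision, $z_v$ comes from $H_q(V,V\cap A_v;M)$. By (2.4), $C^q(f+v,u;M^*)\ne0$. Therefore $|d_Hf|(u)\le\sigma$, contrary to the assumption. ∎

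(2.6) DEFINITION. – The function $f$ satisfies $(PS)^H_c$ if every sequence $(u_n)$ with $f(u_n)\to c$ and $|d_Hf|(u_n)\to0$ has a convergent subsequence. We put
$$K_c=\{u\in X: f(u)=c,\ |d_Hf|(u)=0\}.$$

By Proposition (2.3), $(PS)^H_c$ follows from the Palais–Smale condition of [8], and it implies that $K_c$ is compact.

(2.7) LEMMA. – *Assume $(PS)^H_c$, and let $V\supset K_c$ be open. For every sufficiently small $\varepsilon>0$ there are open subsets $W_0,W_1$ of $\{f<c+\varepsilon\}$, both with acyclic inclusion, such that*
$$W_0\subset\{f<c-\varepsilon\}\cup V,\qquad \{f<c\}\cup K_c\subset W_1\subset\{f<c\}\cup V .$$

PROOF. – Choose $r>0$ with $\{d(\cdot,K_c)<2r\}\subset V$, and put
$$\chi=\min\{1,(d(\cdot,K_c)/r-1)^+\},$$
where $d(\cdot,\emptyset)=+\infty$. By $(PS)^H_c$ and lower semicontinuity, there is $\sigma>0$ such that $|d_Hf|>\sigma$ wherever $|f-c|\le\sigma$ and $\chi>0$. For $\varepsilon\le\min\{\sigma,\sigma r/2\}$, Theorem (2.5) applies to
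$$W_0=\{f+2\varepsilon\chi<c+\varepsilon\},\qquad W_1=\{f+\varepsilon\chi<c+\varepsilon\}.\qquad∎$$

For a compact set $K\subset\{f=c\}$ and a local system $G$ defined near $K$, put
$$h^q(K)=\varinjlim_{V\supset K}H^q(V,V\cap\{f<c\};G).$$

(2.8) LEMMA. – *If $K$ contains only finitely many visible points $u_1,\dots,u_r$ ($r\ge0$), then restriction gives $h^q(K)\cong\bigoplus_iC^q(f,u_i;G)$.*

PROOF. – For compact $K',K''\subset K$, the Mayer–Vietoris sequences of their neighbourhoods give in the limit an exact sequence
$$h^{q-1}(K'\cap K'')\to h^q(K'\cup K'')\to h^q(K')\oplus h^q(K'')\to h^q(K'\cap K'').$$

Suppose first that $r=0$. We show by induction on $q$ that $h^q$ vanishes on all compact subsets of $K$, the case $q=-1$ being trivial. A class of degree $q$ on such a subset vanishes near each of its points, hence on each member of a finite cover by compact sets. By the sequence and the inductive hypothesis, it vanishes on their union.

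In general, put
$$K'_s=K\cap\bigcup_i\overline{B(u_i,s)},\qquad K''_s=K\setminus\bigcup_iB(u_i,s).$$
The first case applies to $K''_s$ and to $K'_s\cap K''_s$, so $h^q(K)\cong h^q(K'_s)$. It remains to take the direct limit as $s\to0$. ∎

(2.9) THEOREM. – *Let $-\infty<a<b\le+\infty$, and assume $(PS)^H_c$ for all $c\in[a,b[$. Suppose that $\{a\le f<b\}$ contains only finitely many visible points $u_1,\dots,u_r$, all at level $a$. Then, for every local system $G$ on $\{f<b\}$, restriction gives*
$$H^q(\{f<b\},\{f<a\};G)\cong\bigoplus_iC^q(f,u_i;G).$$
*In particular, if $r=0$, the inclusion $\{f<a\}\subset\{f<b\}$ is acyclic.*

PROOF. – For $c\in[a,b[$, consider the restriction map
$$\varinjlim_{t\downarrow c}H^q(\{f<t\},\{f<c\};G)\longrightarrow h^q(K_c).$$
It is bijective by Lemma (2.7). Indeed, a class on $(\{f<c\}\cup V,\{f<c\})$ can be restricted to $W_1$ and then extended to $\{f<c+\varepsilon\}$. Likewise, a class which vanishes on $\{f<c\}\cup V$ vanishes on $W_1$, hence on $\{f<c+\varepsilon\}$. By Lemma (2.8), the limit is therefore the sum of the groups $C^q$ of the visible points at level $c$.

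Let $r=0$, and suppose that $0\ne z\in H_q(\{f<b\},\{f<a\};M)$. Let $c$ be the supremum of the $s\in[a,b[$ for which $z$ has non-zero image in $H_q(\{f<b\},\{f<s\};M)$. By compactness of supports, $c<b$ and the image is still non-zero for $s=c$. That image comes from $H_q(\{f<t\},\{f<c\};M)$ for every $t\in\,]c,b[$. By (2.4), the limit above is non-zero for $G=M^*$, a contradiction.

For general $r$, the case just treated shows that $\{f<t\}\subset\{f<b\}$ is acyclic for $a<t<b$. So the direct system at $c=a$ is constant, and the assertion follows. ∎

We finally compare Definition (2.1) with the usual critical groups.

(2.10) PROPOSITION. – *Let $c<b$. Assume that, in the sense of the weak slope, $f$ satisfies the Palais–Smale condition at all levels in $[c,b[$ and has finitely many critical points in $\{c\le f<b\}$. If $u$ is one of them and $f(u)=c$, then*
$$C^q(f,u;G)\cong H^q(\{f<c\}\cup\{u\},\{f<c\};G).$$

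PROOF. – Put $A=\{f<c\}$, and decrease $b$ so that $]c,b[$ contains no critical value. The second deformation lemma [5] gives a deformation $\eta$ of $\{f<b\}$ which does not increase $f$, fixes the critical points at level $c$, and ends in the union of $A$ with these points.

Let $U\subset\{f<b\}$ be an open neighbourhood of $u$ containing no other critical point. There is an open neighbourhood $V$ of $u$ with $\eta(V\times[0,1])\subset U$. Then $\eta$ deforms $A\cup V$ into $A\cup\{u\}$ within $A\cup U$, and it preserves both $A$ and $A\cup\{u\}$. Hence $\varinjlim_V H^q(A\cup V,A;G)\to H^q(A\cup\{u\},A;G)$ is bijective. ∎

## 3. – Category and visible points.

For a map $g:Y\to X$, let $\operatorname{cat}g$ be the least number of open sets covering $Y$ on each of which $g$ is homotopic to a constant. As in [8], $\operatorname{cat}_XS$ is the least number of open sets, contractible in $X$, which cover $S$. For open $S$ it is the category of the inclusion. We write $\operatorname{cat}X=\operatorname{cat}_XX$.

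We shall use two known results.

(3.1) THEOREM (see [3, 10, 17]). – *Let $X$ be $(p-1)$-connected, $p\geq1$. For each $k\ge1$ there is a fibration $E_k\to X$, with $(kp-2)$-connected fibre, such that a map $g$ from a space of CW type to $X$ lifts to $E_k$ if and only if $\operatorname{cat}g\le k$. The space $E_1$ is contractible, and $E_2\simeq\Sigma\Omega X$ has free fundamental group.*

(3.2) THEOREM (see [11]). – *Let $\varphi:Y'\to Y$ be an acyclic map between connected spaces of CW type. Then $N=\ker\pi_1(\varphi)$ is perfect. Every map on $Y'$ which kills $N$ factors through $\varphi$ up to homotopy. Two maps on $Y$ are homotopic if their compositions with $\varphi$ are.*

(3.3) LEMMA. – *If $\varphi:Y'\to Y$ is an acyclic map between spaces of CW type and $g:Y\to X$ is continuous, then $\operatorname{cat}g=\operatorname{cat}(g\varphi)$.*

PROOF. – Put $k=\operatorname{cat}(g\varphi)$. Only $\operatorname{cat}g\le k$ needs proof, and we may assume $1\le k<\infty$. Category is additive over the components of $X$, so let $X$ be connected. Since $\varphi$ is bijective on components and lifts can be constructed on each of them separately, let $Y'$ and $Y$ be connected too.

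Take a lift $\ell:Y'\to E_k$ of $g\varphi$. The group $\ell_*(N)$ is perfect and lies in the kernel of $\pi_1(E_k)\to\pi_1(X)$. This kernel is trivial for $k\ne2$ and free for $k=2$, so $\ell_*(N)$ is trivial. Hence $\ell\simeq\ell'\varphi$ for some $\ell':Y\to E_k$. By the last part of Theorem (3.2), the projection of $\ell'$ to $X$ is homotopic to $g$. Thus $g$ lifts. ∎

From now on we write
$$\gamma(t)=\operatorname{cat}_X\{f<t\},\qquad c_h=\inf\{t\in\mathbb R:\gamma(t)\ge h\}.$$
These levels do not exceed those of [8, (3.7)], and agree with them when the sets $\{f\le t\}$ are compact.

(3.4) THEOREM. – *If $f$ satisfies $(PS)^H_c$, then for all small $\varepsilon>0$*
$$\gamma(c+\varepsilon)\le\gamma(c-\varepsilon)+\operatorname{cat}_XK_c .$$
*In particular, if $c=c_h=\dots=c_{h+m-1}$, then*
$$\operatorname{cat}_X\{u\in X: f(u)=c,\ |d_Hf|(u)=0\}\ge m .$$

PROOF. – Take an open set $V\supset K_c$ with $\operatorname{cat}_XV=\operatorname{cat}_XK_c$. By Lemmas (2.7) and (3.3),
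$$\gamma(c+\varepsilon)=\operatorname{cat}_XW_0\le\gamma(c-\varepsilon)+\operatorname{cat}_XV .$$
For the second assertion, note that $\gamma(c-\varepsilon)\le h-1$ and $\gamma(c+\varepsilon)\ge h+m-1$. ∎

The set $K_c$ may still contain invisible points, such as the origin for $f(x)=x^3$. Discarding them requires two more lemmas. Relative groups of a map are those of its mapping cylinder.

(3.5) LEMMA. – *Let $Y$ have CW type, and let $E\to Y$ be a fibration with $(n-2)$-connected fibres, $n\ge3$. Let $\dots\to Z_2\to Z_1$ be continuous injections, and let $Z_1\to Y$ be a map which lifts to $E$. Assume that*
$$\varinjlim_jH^q(Y,Z_j;G)=0$$
*for all $q\ge n$ and all local systems $G$ on $Y$. Then the fibration has a section.*

PROOF. – Passing to the mapping cylinder of $Z_1\to Y$ and then to singular complexes, we may assume that the $Z_j$ are decreasing subcomplexes of a CW complex $Y$. The section over $Z_1$ extends over the skeleton $Y^{(n-1)}$.

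Suppose that a section is given on $Y^{(q-1)}\cup Z_j$, with $q\ge n$. The fibres are simply connected, so their groups $\pi_{q-1}$ form a local system $G$, and there is an obstruction class in $H^q(Y,Z_j;G)$ [20, Ch. VI]. Its image in $H^q(Y,Z_{j'};G)$ vanishes for some $j'\ge j$. This image is the obstruction class of the section restricted to $Y^{(q-1)}\cup Z_{j'}$. After a change on the $(q-1)$-cells outside $Z_{j'}$, that section therefore extends to $Y^{(q)}\cup Z_{j'}$.

In this induction each skeleton is affected only finitely many times. We obtain a section on all of $Y$. ∎

(3.6) LEMMA. – *Under the assumptions of Theorem (2.9), let $X$ be $(p-1)$-connected, $p\ge1$, and let $k=\gamma(a)$ be finite. Then:*

(a) *$\gamma(b)\le k+1$;*

(b) *if $k\ge1$ and $\mu(f,u_i)<kp$ for all $i$, then $\gamma(b)\le k$.*

PROOF. – Put $A=\{f<a\}$ and $B=\{f<b\}$. For each $i$ choose open balls $V^i_1\supset V^i_2\supset\cdots$ centred at $u_i$, with radii tending to $0$, such that $V^i_1$ is contractible in $B$ and $V^i_{j+1}$ is contractible in $V^i_j$. We also require the $V^i_1$ to be pairwise disjoint, and $V_1^i$ to miss $A$ when $u_i$ is a local minimum. Put $U^i_j=A\cap V^i_j$.

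*Step 1:* (a) *for $k\ge2$, and* (b) *for $kp\ge3$.* Let $Z_j=A\cup\bigcup_iV^i_j$. Since $X$ is connected, $\operatorname{cat}_XZ_1\le k+1$. By Theorem (2.9), $H^*(B,A;G)\to\varinjlim H^*(Z_j,A;G)$ is bijective, so $\varinjlim H^*(B,Z_j;G)=0$. For $k\ge2$, Lemma (3.5) applied to the restriction of $E_{k+1}$ to $B$ gives (a).

In case (b) we have $H^q(B,A;G)=0$ for $q\ge kp$. If $kp\ge3$, we apply Lemma (3.5) to the restriction of $E_k$, with every $Z_j$ equal to $A$.

*Step 2: local minima.* Let $I$ be the set of indices $i$ for which $u_i$ is not a local minimum. If $i\notin I$, then $C^*(f,u_i;G)$ is the cohomology of a point. If $i\in I$, every $U^i_j$ is non-empty and $C^0(f,u_i;G)=0$.

The set $A_0=A\cup\{u_i:i\notin I\}$ is the topological sum of $A$ and a finite set. Its inclusion in $X$ has category at most $\max\{k,1\}$. Theorem (2.9) and the sequence of the triple $(B,A_0,A)$ give
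$$H^q(B,A_0;G)\cong\bigoplus_{i\in I}C^q(f,u_i;G).$$
If $I=\emptyset$, the inclusion $A_0\subset B$ is acyclic, and $\gamma(b)\le\max\{k,1\}$ by Lemma (3.3). This settles (a) for $k=0$ and (b) for $kp=1$, because $I$ is empty in both cases.

It remains to prove (b) for $kp=2$ and (a) for $k=1$. From now on $i$ ranges over $I\ne\emptyset$.

*Step 3: degree one.* Write $CS$ for the unreduced cone on $S$. A contraction of $V^i_1$ gives a map $CV^i_1\to B$, along which we pull back coefficients. The restriction from $(CV^i_j,U^i_j)$ to $(CU^i_j,U^i_j)$ is an isomorphism in cohomology. The restriction to $(V^i_j,U^i_j)$ becomes one in the limit, because $V^i_{j+1}$ is contractible in $V^i_j$. Therefore
$$H^q(B,A_0;G)\cong\bigoplus_{i\in I}\varinjlim_jH^q(CU^i_j,U^i_j;G).\tag{3.7}$$
For $q=1$, the group $H^1(CU^i_j,U^i_j;G)$ consists of the locally constant functions on $U^i_j$ modulo constants.

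Let $U^i_*$ be the union of those components of $U^i_1$ which meet every $U^i_j$. We claim that $U^i_j\subset U^i_*$ for large $j$.

Let $J$ be the set of the other components, and let $\theta:U^i_1\to\mathbb Z^J$ have their characteristic functions as coordinates. By (3.7), the class of $\theta$ in the $i$-th summand corresponds to an element of
$$H^1(B,A_0;\mathbb Z^J)=\prod_JH^1(B,A_0;\mathbb Z).$$
Each coordinate of $\theta$ vanishes on some $U^i_j$, so by (3.7) each coordinate of this element is zero. Hence $\theta$ is constant on some $U^i_j$. The constant is $0$, again because each coordinate eventually vanishes. This proves the claim.

Let $T^i$ be a discrete set consisting of one point from each component of $U^i_*$. For $q=1$, the isomorphism (3.7) factors as
$$H^1(B,A_0;G)\to\bigoplus_iH^1(CU^i_*,U^i_*;G)\to\bigoplus_i\varinjlim_jH^1(CU^i_j,U^i_j;G).$$
The second map is injective by the definition of $U^i_*$, so both maps are bijective. Consequently
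$$H^q(B,A_0;G)\cong\bigoplus_iH^q(CT^i,T^i;G)\qquad(q=0,1),\tag{$*$}$$
both sides being zero for $q=0$.

*Step 4:* (b) *for $kp=2$.* Here both sides of $(*)$ vanish for $q\ge2$. So the map $A_0\cup\bigcup_iCT^i\to B$ is acyclic. Its domain is obtained from $A_0$ by attaching cells of dimension at most one. Since the fibre of $E_k$ is connected, a lift of $A_0\to X$ extends over these cells. Lemma (3.3) now gives $\gamma(b)\le k$.

*Step 5:* (a) *for $k=1$.* The inclusion of $A_0$ in $X$ is null-homotopic, so $B\to X$ extends to $\widehat B=B\cup CA_0$. This space is connected, since $H^0(B,A_0;\mathbb Z)=0$. It suffices to show that $\operatorname{cat}\widehat B\le2$.

For a family $S=(S^i)$ equal to $(T^i)$, $(U^i_*)$ or $(U^i_j)$, put
$$Z(S)=CA_0\cup\bigcup_iCS^i .$$
This space maps to $\widehat B$. It is homotopy equivalent to the wedge of the unreduced suspensions of the $S^i$. In particular, $Z(T)$ has the homotopy type of a connected graph, and $Z(T)\to Z(U_*)$ is an isomorphism on $\pi_1$.

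By $(*)$ and the sequences of the pairs relative to $CA_0$, the map $Z(T)\to\widehat B$ induces isomorphisms on $H^0$ and $H^1$ for every local system. Take the system of integer-valued functions on the fibres of the universal covering of $\widehat B$. We find that the induced covering of $Z(T)$ has $H^0=\mathbb Z$ and $H^1=0$. Having the homotopy type of a graph, this covering is contractible. Thus $Z(T)\to\widehat B$ is an isomorphism on $\pi_1$, and so is $Z(U_*)\to\widehat B$.

Let $E$ be the wedge of $Z(U_*)$ with $2$-spheres representing generators of $\pi_2(\widehat B)$. Then $E$ has the homotopy type of a suspension, so $\operatorname{cat}E\le2$. The map $E\to\widehat B$ has simply connected homotopy fibre.

By the claim in Step 3, $Z(U_j)\to\widehat B$ factors through $E$ for large $j$. By (3.7), $\varinjlim H^*(\widehat B,Z(U_j);G)=0$ for every local system $G$ on $\widehat B$. Lemma (3.5) gives a homotopy section of $E\to\widehat B$. Hence $\operatorname{cat}\widehat B\le\operatorname{cat}E\le2$. ∎

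(3.8) THEOREM. – *Let $X$ be $(p-1)$-connected, $p\ge1$, and let $c_h\in\mathbb R$. Assume that there is an open interval around $c_h$ on which $(PS)^H_c$ holds, and whose preimage contains only finitely many visible points. Then $c_h<c_{h+1}$, and there is a visible point $u$ with*
$$f(u)=c_h,\qquad\mu(f,u)\ge(h-1)p .$$

PROOF. – Shrink the interval to $]c_h-\delta,c_h+\delta[$, so that all these visible points lie at level $c_h$. By Theorem (2.9) and Lemma (3.3), $\gamma$ has a constant value $k\le h-1$ on $]c_h-\delta,c_h]$ and a constant value $k'\ge h$ on $]c_h,c_h+\delta[$. Since $k\ne k'$, the same results show that level $c_h$ contains a visible point.

Lemma (3.6)(a) gives $k=h-1$ and $k'=h$, so $c_{h+1}\ge c_h+\delta$. The estimate on $\mu$ is trivial for $h=1$, and follows from Lemma (3.6)(b) for $h\ge2$. ∎

We can now prove the main result.

(3.9) THEOREM. – *Let $X$ be a complete metric ANR, and let $f:X\to\mathbb R$ be continuous and bounded from below. Assume $(PS)^H_c$ whenever $c\le f(u)$ for some $u\in X$. Then $f$ has at least $\operatorname{cat}X$ visible points.*

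*If moreover $X$ is $(p-1)$-connected, $p\ge1$, and the visible points are finitely many, then they include points $u_1,\dots,u_N$, with $N=\operatorname{cat}X$, such that*
$$f(u_1)<\dots<f(u_N),\qquad f(u_h)=c_h,\qquad\mu(f,u_h)\ge(h-1)p .$$

PROOF. – The components of $X$ are open and closed, they inherit the assumptions, and the category is additive over them. So it is enough to prove the second assertion.

Put $\beta=\sup f$ if the supremum is not attained, and $\beta=+\infty$ otherwise. Then $X=\{f<\beta\}$, and $(PS)^H_c$ holds for every $c<\beta$. Choose $a<\beta$ larger than all the values of $f$ at visible points. By Theorem (2.9) and Lemma (3.3), $\gamma(a)=\operatorname{cat}X$.

Hence $\inf f\le c_h\le a$ for every integer $h$ with $1\le h\le\operatorname{cat}X$. Theorem (3.8) applies to each of these levels. ∎

(3.10) THEOREM. – *Let $X$ and $f$ be as in the first part of Theorem (3.9), with $\operatorname{cat}X=+\infty$. Then $f$ has no maximum, and there are visible points $u_h$ with $f(u_h)\to\sup f$.*

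*If moreover $X$ is $(p-1)$-connected, $p\geq 1$, and each set $\{f\le t\}$ with $t<\sup f$ contains only finitely many visible points, one can take $f(u_h)=c_h$ and $\mu(f,u_h)\ge(h-1)p$.*

PROOF. – Define $\beta$ as above. We first show that $\gamma(t)<\infty$ for all $t<\beta$. Otherwise $c=\sup\{t:\gamma(t)<\infty\}$ lies in $[\inf f,\beta[$. The compact set $K_c$ has finite category, so Theorem (3.4) gives $\gamma(c+\varepsilon)<\infty$, a contradiction.

It follows that $X\ne\{f<t\}$ for every $t<\beta$. Thus $f$ has no maximum, and $\beta=\sup f$. If $\{f\ge a\}$ contained no visible point for some $a<\beta$, Theorem (2.9) and Lemma (3.3) would give $\operatorname{cat}X=\gamma(a)<\infty$. This proves the first assertion.

Now let $X$ be connected, and choose $t_0<t_1<\cdots$ tending to $\beta$, with $t_0<\inf f$. The sets $\{t_n<f<t_{n+2}\}$ cover $X$, and those with $n$ of a given parity are pairwise disjoint. Therefore $\operatorname{cat}X\le2\sup_{t<\beta}\gamma(t)$. So $\gamma$ is finite and unbounded on $]-\infty,\beta[$, which gives $c_h<\beta$ and $c_h\to\beta$. Theorem (3.8) completes the proof. ∎

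(3.11) COROLLARY. – *Let $X$ be a complete metric ANR, and let $f$ satisfy the assumptions of* [8, (3.9)]. *If $f$ has finitely many critical points, then at least $\operatorname{cat}X$ of them have a non-zero integral critical group*
$$H_*\big(\{f<f(u)\}\cup\{u\},\{f<f(u)\};\mathbb Z\big).$$

PROOF. – Combine Theorem (3.9) with Propositions (2.3) and (2.10) and the universal coefficient theorem. ∎

## 4. – Examples and an application to variational inequalities.

Let $L$ be a finite polyhedron with the integral homology of a point and $\pi_1(L)\ne1$, such as a spine of the punctured Poincaré sphere. We realize it as a subpolyhedron of the unit sphere of some $\mathbb R^n$.

(4.1) EXAMPLE. – Let $(e_j)$ be orthonormal in $\ell^2$. In $\mathbb R^n\times\ell^2$ consider the cones
$$X_j=\{(sx,(1-s)e_j):x\in L,\ 0\le s\le1\},$$
with vertices $v_j=(0,e_j)$, and put $f=-s$.

Moving along the segments shows that $|df|\ge1/\sqrt2$ where $0<s<1$. Let $\operatorname{Lip}g<1/\sqrt2$. Then these points are invisible for $f+g$, and $v_j$ is a strict local maximum of $f+g$. The groups $C^*(f+g,v_j;G)$ are thus those of the pair $(CL,L)$, which vanish. Hence $|d_Hf|(v_j)\ge1/\sqrt2$.

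On the other hand, every disc in $X_j$ which spans an essential loop of $L\times\{0\}$ passes through $v_j$. The corresponding minimax value is $0$, and [8, (3.12)] gives $|df|(v_j)=0$.

So the two slopes differ, and on the compact polyhedron $X_1$ the saddle point theorem fails for $|d_Hf|$. On $\bigcup_jX_j$ the condition $(PS)^H_0$ holds, while the Palais–Smale condition of [8] fails along $(v_j)$.

(4.2) EXAMPLE. – Let $\varphi$ be a smooth function on the unit sphere, with $0$ as a regular value, such that $\{\varphi<0\}$ is an open regular neighbourhood of $L$. Put
$$f(x)=e^{-1/|x|}\varphi(x/|x|),\qquad f(0)=0 .$$
Then $f\in C^\infty(\mathbb R^n)$, and the origin is its only critical point. It is invisible, because $\{f<0\}\cap B(0,r)\simeq L$ for every $r>0$. However, the essential loops of $\{f<0\}$ contract along rays in $\{f\le0\}$. Thus $\{f<0\}\subset\{f<\varepsilon\}$ is not a homotopy equivalence for any $\varepsilon>0$.

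(4.3) EXAMPLE. – Let $W\subset\mathbb R^2\times\{0\}$ be the Warsaw circle. Let $X$ be the union of the segments joining $W$ to the points $(0,0,\pm1)$, and let $f$ be the third coordinate.

The compact space $X$ is covered by two contractible open sets, so it is weakly locally contractible. It separates $\mathbb R^3$, so it is not contractible, and $\operatorname{cat}X=2$. The weak slope is positive away from the two poles. The upper pole is invisible, because $W$ has the singular homology of a point. Hence $f$ has just one visible point.

We conclude with the eigenvalue problem of [8, Section 4]. Let $\Omega\subset\mathbb R^n$, $n\geq 3$, be bounded and open, and let $0\le\varphi\in H^1(\Omega)$ and $\rho>0$. Let $g$ be a Carathéodory function, odd in the second variable, which satisfies the growth condition [8, (4.2)]. Put
$$\mathbb K=\{u\in H^1_0(\Omega):|u|\le\varphi\ \text{a.e.}\},\qquad S=\{u\in H^1_0(\Omega):\|u\|_2=\rho\},$$
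and define on $\mathbb K\cap S$
$$f(u)=\frac12\int_\Omega|Du|^2\,dx+\int_\Omega\int_0^{u(x)}g(x,t)\,dt\,dx .$$

(4.4) THEOREM. – *Assume that $\rho<\|\varphi\|_2$, and that $\mathbb K$ and $S$ are nowhere tangential in the sense of* [8, (4.3)]. *Then there are numbers $\lambda_h>0$ with $\lambda_h\to0$, and visible points $u_h$ of $f$ with $f(u_h)\to+\infty$, such that*
$$\lambda_h\int_\Omega\big(Du_h\cdot D(v-u_h)+g(x,u_h)(v-u_h)\big)\,dx\ge\int_\Omega u_h(v-u_h)\,dx\qquad\text{for all }v\in\mathbb K .$$

PROOF. – The proof of [8, (4.4)] shows that $X=(\mathbb K\cap S)/\{\pm1\}$ is a complete ANR of infinite category. It also shows that the induced functional is bounded from below, unbounded from above, and satisfies the Palais–Smale condition at every level.

The quotient map is a local isometry. So Theorem (3.10) provides visible points $u_h$ of $f$ with $f(u_h)\to+\infty$, and $|df|(u_h)=0$ by Proposition (2.3). The last part of the proof in [8] applies to any such sequence. After finitely many terms are dropped, it yields the required $\lambda_h$. ∎
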